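# Optimal Margin Preservation with Randomly Chosen Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grønlund, Larsen and Mathiasen showed that a voting classifier on $n$ points can be pruned to $T$ hypotheses while every margin changes by $O(\sqrt{\ln(2+n/T)/T})$. Their algorithm selects the hypotheses by discrepancy minimization. We ask how much is gained by selecting them, and show that in the worst case nothing is gained, not even in the leading constant. Sampling $T$ hypotheses at random and refitting their weights with one linear program gives error $(1+o(1))\sqrt{2\ln(n/T)/T}$ for $\ln n\ll T\ll n$, and we prove a matching lower bound for all sparse combinations. For every base class, the same algorithm also matches any pruning rate $T^{-\beta}$ with $\beta<1$.

## 1 Introduction

A boosting algorithm outputs a weighted vote $\sum_{j=1}^m w_jh_j$ of base hypotheses with values in $[-1,1]$. Its behavior on training data $\{(x_i,y_i)\}_{i=1}^n$ is described by the *margin matrix* $U\in[-1,1]^{n\times m}$ with entries $u_{ij}=y_ih_j(x_i)$. If $\|w\|_1=1$, then $(Uw)_i$ is the margin of $x_i$. The best minimal margin is
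$$\rho^*=\max_{\|w\|_1=1}\min_i\,(Uw)_i,$$
and the *gap* of $w$ is $\rho^*-\min_i(Uw)_i$. One would like a small gap with few hypotheses.

Grønlund, Larsen and Mathiasen (2019) determined this trade-off up to constant factors. Their algorithm SparsiBoost trains a large vote $w$ and replaces it by a vote $w'$ with $T$ non-zero weights and $\|Uw-Uw'\|_\infty=O(\sqrt{\ln(2+n/T)/T})$. They compare it with importance sampling, which draws $T$ hypotheses with probabilities $|w_j|$, weights them equally, and only achieves $\Theta(\sqrt{\ln(n)/T})$.

A sparsifier makes two decisions: which hypotheses to keep, and how to weight them. SparsiBoost uses $U$ for both, and importance sampling uses it for neither. *Which decision is responsible for the improvement?*

We show that the weights account for all of it. The hypotheses drawn by importance sampling, once reweighted, are asymptotically as good in the worst case as the best $T$ hypotheses found by exhaustive search.

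### 1.1 Previous Work on Sparsification

**Upper Bounds.** SparsiBoost repeatedly halves the vote using the theorem of Spencer (1985). Reis and Rothvoss (2022) prove the same bound with equal weights, extend it to other $\ell_p$ norms, and note that averaging independent samples cannot achieve it. Neither result specifies a constant, so neither shows an advantage over importance sampling when $T\le n^{0.99}$. Jones and McPartlon (2020) obtain the sharp constant $\sqrt2$ for a relaxation of Spencer's problem to the sphere, where there is no sparsity constraint.

**Lower Bounds.** Klein and Young (1999) give a gap of $\Omega(\sqrt{\ln(n)/T})$ for $\ln n\le T\le\sqrt n$. Grønlund et al. (2019) give $\Omega(\sqrt{\ln(n/T)/T})$ for $T$ up to a constant fraction of $n$. Both use random matrices, as we do.

**Sampling and Refitting.** Refitting a vote by linear programming goes back to Grove and Schuurmans (1998), and fitting weights to random hypotheses is the method of Rahimi and Recht (2008). The error after refitting is the distance from the mean of a distribution to the convex hull of a sample. Hayakawa, Lyons and Oberhauser (2023) and Hayakawa (2026) study this distance in Euclidean space. The closest work is by Bullins, Guzmán, Martínez-Rubio and Molina (2026), who bound it in general norms through the fat-shattering dimension. Their rates are tight up to logarithmic factors. Our question lies inside those factors, since it concerns $\ln n$ versus $\ln(n/T)$.

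### 1.2 Our Results on Sparsification

For $1\le T\le n$, write
$$L=\ln(n/T),\qquad \eta=\frac1{\sqrt T}+\frac LT .$$
For $\rho\in[0,1)$, let $G_\rho(n,T)$ be the smallest gap achievable with $T$ hypotheses, in the worst case over margin matrices with $n$ rows and $\rho^*\ge\rho$. We prove
$$G_\rho(n,T)=\sqrt{\frac{2(1-\rho^2)\ln(n/T)}{T}}\pm O_\rho(\eta).\tag{1}$$
The error term is of lower order whenever $\ln n\ll T\ll n$. The lower bound (Theorem 3.1) allows any hypotheses and any real weights. The upper bound (Theorem 2.1) is attained by sampling from an optimal vote and refitting, and it preserves every margin.

For comparison, importance sampling on a wide matrix of random signs has error $(1+o(1))\sqrt{2\ln(n)/T}$. For $T=n^\alpha$ with $0<\alpha<1$, refitting therefore improves the worst case by the factor $\sqrt{1-\alpha}$, and no method improves it further.

The upper bound follows from a stronger statement in which each point has its own tolerance $v_i\ge1/\sqrt T$. A union bound shows that importance sampling can meet all tolerances if $\sum_i e^{-Tv_i^2/2}<1$. Theorem 2.2 shows that with refitting, and $T$ at least polylogarithmic in $n$, it suffices that
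$$\sum_i e^{-(1-\varepsilon)Tv_i^2/2}\le c\,\varepsilon^3T .$$
The budget of the union bound thus grows from $1$ to $\Omega(T)$ at almost no cost in the exponent. The condition has the form of the partial coloring condition of Lovett and Meka (2015), but here the exponent is sharp and the support is random.

Simple base classes admit faster pruning rates than (1). Theorem 4.1 shows that sampling and refitting matches every rate $T^{-\beta}$ with $\beta<1$, with no logarithmic loss.

### 1.3 Connection to Margin Bounds

If refitting fails, the minimax theorem gives a distribution over points on which every sampled hypothesis does worse than the full vote. This is a failure of generalization with points and hypotheses exchanged. Bullins et al. (2026) start from the same duality.

Our proof borrows three further tools. We discretize the distribution by sampling from it, as in Maurey's method and the margin bound of Schapire et al. (1998). We count the outcomes as multisets, as in Carl (1985). We control all outcomes by a weighted likelihood ratio bound, as in Barron and Cover (1991). Standard margin bounds lose constant factors. To keep the leading constant, we use such a bound only for a remainder term and handle the main term with a different test.

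## 2 SampleRefit

Let $\Delta_k$ be the set of probability vectors in $\mathbb R^k$. Negating the columns of $U$ that have negative weight, we may assume $w\in\Delta_m$.

> **Algorithm 1: SampleRefit**
>
> **Input:** $U\in[-1,1]^{n\times m}$, $w\in\Delta_m$ and a target size $T$.
>
> 1. Draw $j_1,\dots,j_T$ independently from $w$.
> 2. Return a $w'\in\Delta_m$ supported on $\{j_1,\dots,j_T\}$ that minimizes $\|Uw-Uw'\|_\infty$.

**Theorem 2.1.** *Let $1\le T\le n$ and $\rho\in[0,1)$, and suppose $|(Uw)_i|\ge\rho$ for all $i$. With probability at least $1-1/(2T)$, SampleRefit returns $w'$ with*
$$\|Uw-Uw'\|_\infty\le\sqrt{2(1-\rho^2)L/T}+O_\rho(\eta).$$

For $\rho=0$ there is no assumption on $w$. Taking $w$ optimal gives the upper bound in (1). The main work lies in the following theorem.

**Theorem 2.2 (Refitting Theorem).** *For every $M\ge1$, the following holds for all sufficiently small $c>0$. Let $n\ge3$, and let $X$ be a finitely supported random vector in $[-M,M]^n$ with $\mathbb EX_i=0$ and $\mathbb EX_i^2\le1$. Let $0<\varepsilon\le1/2$ and $T\ge(\ln n/(c\varepsilon))^4$, and let $\lambda_1,\dots,\lambda_n\ge1$ satisfy*
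$$\sum_{i=1}^n e^{-(1-\varepsilon)\lambda_i^2/2}\le c\,\varepsilon^3T.$$
*Let $X^1,\dots,X^T$ be independent copies of $X$. With probability at least $1-e^{-T^{1/5}}$, some $\alpha\in\Delta_T$ satisfies $\sum_t\alpha_tX^t_i\le\lambda_i/\sqrt T$ for all $i$.*

We first check that this suffices.

*Proof of Theorem 2.1.* Let $u$ be a column drawn from $w$, and let $\sigma=\sqrt{1-\rho^2}$. Each $u_i$ has variance at most $1-(Uw)_i^2\le\sigma^2$. Hence
$$X=(u-Uw,\;Uw-u)/\sigma\in\mathbb R^{2n}$$
satisfies the assumptions on $X$ in Theorem 2.2 with $M=2/\sigma$. We need a convex combination of the $X^t$ with all coordinates at most $\sqrt{2L/T}+O(\eta)$. Put $K=L+4$ and $\varepsilon=K^{-1/2}$.

If $T\ge(\ln(2n)/(c\varepsilon))^4$, apply Theorem 2.2 with all $\lambda_i$ equal to $\lambda$, where
$$\lambda^2=\frac2{1-\varepsilon}\ln\frac{2n}{c\varepsilon^3T}=2L+O(\sqrt K).$$
Then $\lambda\le\sqrt{2L}+O(1)$. For small $c$ the number $T$ is large, so $e^{-T^{1/5}}\le1/(2T)$.

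Otherwise $T^{1/4}=O(\sqrt K(K+\ln T))$, which forces $\ln T=O(\ln K)$. In this case equal weights suffice. Let $b=\ln(4nT)=L+O(\ln K)$. By Bernstein's inequality, except with probability $2ne^{-b}=1/(2T)$, every coordinate of the sample mean is at most
$$\sqrt{2b/T}+Mb/T=\sqrt{2L/T}+O(\eta).\qquad\square$$

The proof of Theorem 2.2 has three steps. Section 2.1 defines a family of tests that a random sample passes with high probability. Section 2.2 shows that if refitting fails on such a sample, then the dual witness has a light lower tail. Section 2.3 uses this to find a test that the sample does not pass. Before the details, we make two remarks.

**Running Time.** Given the margins $Uw$, Step 2 is a $2n\times T$ zero-sum game with bounded payoffs. Solving it to additive accuracy $1/\sqrt T$ preserves Theorem 2.1. The algorithm of Grigoriadis and Khachiyan (1995) does this in $O(nT\ln n)$ expected arithmetic operations. If only the minimal margin matters, Step 2 can maximize $\min_i(Uw')_i$ instead, and the discarded hypotheses are never evaluated.

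**Margin Distributions.** Apply Theorem 2.2 with $X=Uw-u$ and $\lambda_i=\sqrt T((Uw)_i-\theta)$. This gives a condition on the whole margin distribution under which refitting reaches minimal margin $\theta$. For example, let $T\ge C\ln^4n$, and suppose at most $T/C$ points have margin within $2\sqrt{\ln(n)/T}$ of the minimum, where $C$ is a large constant. Taking $\varepsilon=1/2$ shows that the minimal margin drops by at most $1/\sqrt T$.

### 2.1 Typical Samples

In Sections 2.1–2.3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $M$, and $c$ is chosen last. The assumption on $T$ gives
$$\ln n\le T^{1/4},\qquad T^{-1/4}\le c\varepsilon .\tag{2}$$
In particular, we may assume that $T$ exceeds any given constant.

Replace each $\lambda_i$ by $\min\{\lambda_i,2\sqrt{\ln n}\}$. This strengthens the conclusion and adds at most $1$ to the sum in the hypothesis. Setting $a_i=e^{-(1-\varepsilon)\lambda_i^2/2}$, we then have
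$$a_i\le e^{-1/4},\qquad A:=\sum_ia_i\le2c\varepsilon^3T\le T.$$
Put $\kappa_i=\lambda_i^2/T$ and $\xi_i=\sqrt{\kappa_i}\,X_i$. By (2),
$$1/T\le\kappa_i\le4T^{-3/4},\qquad|\xi_i|\le M\sqrt{\kappa_i}\le B:=2MT^{-3/8}.$$
The goal is now to find $\alpha\in\Delta_T$ with $\sum_t\alpha_t\xi_i^t\le\kappa_i$ for all $i$. We write $\hat{\mathbb E}$ for the average over the sample $\xi^1,\dots,\xi^T$, and $\mathbb E$ for the expectation over a fresh $\xi$.

For a multiset $Q$ of $r$ indices from $[n]$, where $1\le r\le T$, define
$$S_Q(\xi)=\sum_{i\in Q}\xi_i,\qquad a_Q=\prod_{i\in Q}a_i,\qquad Z_r=\sum_{|Q|=r}a_Q .$$
Since $-\ln(1-x)\le2x$ on $[0,e^{-1/4}]$, every $0<z\le1$ satisfies
$$z^rZ_r\le\prod_i(1-za_i)^{-1}\le e^{2zA}.$$
Taking $z=1$ and $z=r/T$ gives
$$\ln Z_r\le2A\qquad\text{and}\qquad\ln Z_r\le r\ln(e^2T/r).\tag{3}$$

We attach two kinds of positive functions $\phi$ of $\xi$ to each $Q$:

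- The *linear test* is $\phi=\max\{1+S_Q,\,1/2\}$.
- For each power of two $s\in[1/T,1]$, the *threshold test at scale $s$* is $\phi=1-\frac12\mathbf 1[S_Q\le-rs/2]$.

**Definition.** The sample is *typical* if $\hat{\mathbb E}\xi_i^2\le(1+\varepsilon/2)\kappa_i$ for all $i$, and every test $\phi$ attached to a multiset $Q$ of size $r\le T$ satisfies
$$\hat{\mathbb E}\ln\phi\le\mathbb E\phi-1+\frac{1-\varepsilon}2\sum_{i\in Q}\kappa_i+\frac{\ln Z_r}T+T^{-3/4}.\tag{4}$$

**Lemma 2.3.** *The sample is typical with probability at least $1-e^{-T^{1/5}}$.*

*Proof.* Fix $r$, and fix either the linear test or one scale $s$. There are at most $T^2$ such choices. Let $\phi_Q$ be the chosen test for $Q$. The variable
$$\sum_{|Q|=r}\frac{a_Q}{Z_r}\prod_{t=1}^T\frac{\phi_Q(\xi^t)}{\mathbb E\phi_Q}$$
has mean $1$. By Markov's inequality it is at most $e^{T^{1/4}}$, except with probability $e^{-T^{1/4}}$. In that case each summand is at most $e^{T^{1/4}}$. Taking logarithms, dividing by $T$ and using $\ln x\le x-1$ gives (4).

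By Hoeffding's inequality, each second moment condition fails with probability at most $\exp(-\varepsilon^2T/(2M^4))$. By (2), $\varepsilon^2T\ge\sqrt T$ and $n\le e^{T^{1/4}}$. The total failure probability is therefore at most
$$T^2e^{-T^{1/4}}+\exp\big(T^{1/4}-\sqrt T/(2M^4)\big)\le e^{-T^{1/5}}.\qquad\square$$

### 2.2 The Lower Tail of a Witness

Fix a typical sample, and suppose that the desired $\alpha$ does not exist. Apply the minimax theorem to the matrix $(\xi_i^t-\kappa_i)_{i,t}$. It gives $p\in\Delta_n$ such that
$$f(\xi^t)\ge\kappa\ \text{ for all }t,\qquad\text{where } f(\xi)=\sum_ip_i\xi_i,\quad\kappa=\sum_ip_i\kappa_i .\tag{5}$$
We call $p$ a *witness*. Note that $1/T\le\kappa\le4T^{-3/4}$. Every possible value of $\xi$ satisfies $\sum_ip_i\xi_i^2\le M^2\kappa$, and hence $|f(\xi)|\le M\sqrt\kappa$.

We will let $Q$ consist of $r$ independent draws from $p$. Since (4) holds for all multisets at once, we may average it over this random $Q$, even though $p$ depends on the sample. Writing $y=r\kappa$, we have $\mathbb E_Q\sum_{i\in Q}\kappa_i=y$. For fixed $\xi$, the variable
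$$D=S_Q(\xi)-rf(\xi)$$
is a sum of $r$ independent centered terms of absolute value at most $2B$, and
$$\mathbb E_QD^2\le r\sum_ip_i\xi_i^2\le M^2y.\tag{6}$$

**Lemma 2.4.** *For all $z\ge1$, we have $\Pr[f(\xi)\le-z\kappa]=O(z^{-3/2})$.*

*Proof.* By adjusting the constant, we may assume that $z$ exceeds a large constant and that $s=z\kappa$ is a power of two. We may also assume $s\le M\sqrt\kappa$, since otherwise the probability is zero. Then $s\in[1/T,1]$ and $1/T\le\kappa\le M^2/z^2$. It follows that
$$T^{-3/4}=O(z^{-3/2}),\qquad Bz=O(z^{1/4}).$$

Take $r=\lceil z^{-8/5}/\kappa\rceil$. Then $z^{-8/5}\le y\le2z^{-8/5}\le1$ and $r/T\le y$. For fixed $\xi$, Bernstein's inequality and (6) give
$$\Pr_Q\big[|D|\ge rs/2\big]\le2\exp\Big(-\frac{yz^2}{8M^2+8Bz}\Big)\le2e^{-\Omega(z^{3/20})}\le z^{-3/2}\le\frac12 .$$

Consider the threshold test at scale $s$. At a sample point we have $f\ge0$, so the event $S_Q\le-rs/2$ has probability at most $z^{-3/2}$ over $Q$. At any $\xi$ with $f(\xi)\le-s$, it has probability at least $1/2$. Averaging (4) over $Q$ gives
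$$-z^{-3/2}\le-\frac14\Pr[f(\xi)\le-s]+\frac y2+y\ln(e^2/y)+T^{-3/4}.$$
Here we used the second bound in (3) and that $x\ln(e^2/x)$ increases on $(0,1]$. The last three terms are $O(z^{-3/2})$, which proves the lemma. $\square$

### 2.3 Ruling Out a Witness

*Proof of Theorem 2.2.* By Lemma 2.3, it suffices to show that a typical sample has no witness. Suppose it has one. Let $\delta\le1/2$ be a small constant depending on $M$, to be fixed before $c$, and take $r=\lceil\delta\varepsilon^2/\kappa\rceil$. By (2), both $\kappa$ and $B^2$ are $O(c^3\varepsilon^3)$. For small $c$ we therefore have
$$\delta\varepsilon^2\le y\le2\delta\varepsilon^2\le1/4,\qquad B^2\le y,\qquad r\le T.$$
For every $\xi$, (6) now gives
$$\mathbb E_QD^4\le3M^4y^2+4B^2M^2y=O(y^2).\tag{7}$$
We estimate both sides of (4) for the linear test $\phi$.

*A fresh point.* Write $x_+=\max\{x,0\}$. Since $S_Q=rf+D$ and $(-D-1/4)_+\le64D^4$,
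$$\phi=1+S_Q+(-S_Q-\tfrac12)_+\le1+S_Q+(-rf-\tfrac14)_++64D^4 .$$
We have $\mathbb ES_Q=0$ for each $Q$. By Lemma 2.4,
$$\mathbb E(-rf-\tfrac14)_+=y\int_{1/(4y)}^\infty\Pr[f\le-z\kappa]\,dz=O(y^{3/2}).$$
Together with (7), this gives
$$\mathbb E_Q\mathbb E\phi-1\le O(y^{3/2}).\tag{8}$$

*The sample.* The function $\ell(x)=\ln\max\{1+x,1/2\}$ is nondecreasing and satisfies
$$\ell(x)\ge x-x^2/2-|x|^3 .$$
For $x\ge-1/2$ this follows from Taylor's expansion of the logarithm. It extends to $x<-1/2$ because the right side increases on $(-\infty,0]$.

At a sample point, (5) gives $S_Q\ge D+y$. Moreover $\mathbb E_QD=0$, and $\mathbb E_Q|D+y|^3=O(y^{3/2})$ by (7). Using (6), we get
$$\mathbb E_Q\ln\phi(\xi^t)\ge y-\frac r2\sum_ip_i(\xi_i^t)^2-O(y^{3/2}).$$
Averaging over $t$ and using the second moment conditions,
$$\mathbb E_Q\hat{\mathbb E}\ln\phi\ge\frac y2-\frac{\varepsilon y}4-O(y^{3/2}).\tag{9}$$

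*The contradiction.* Average (4) over $Q$, and insert (8), (9) and the first bound in (3). The terms $y/2$ cancel, leaving
$$\frac{\varepsilon y}4\le C_0y^{3/2}+\frac{2A}T+T^{-3/4}\le C_0y^{3/2}+5c\varepsilon^3,$$
where $C_0$ depends only on $M$. Choose $\delta$ with $C_0\sqrt{2\delta}\le1/8$. Then $C_0y^{3/2}\le\varepsilon y/8$, so $\delta\varepsilon^3/8\le5c\varepsilon^3$. This is false once $c<\delta/40$. $\square$

## 3 Lower Bound

We now show that no choice of hypotheses improves the leading term of Theorem 2.1.

**Theorem 3.1.** *For all $\rho\in[0,1)$ and $1\le T\le n$, there is a matrix $U\in\{-1,+1\}^{n\times m}$, for some $m$, with $\rho^*\ge\rho$ and the following property. Every $w'\in\mathbb R^m$ with $\|w'\|_1=1$ and $\|w'\|_0\le T$ has gap at least*
$$\sqrt{2(1-\rho^2)L/T}-O_\rho(\eta).$$

The rows will be random with a bias slightly above $\rho$. We need a reverse Chernoff bound that has the correct exponent for arbitrary weights.

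**Lemma 3.2.** *For every $\theta\in(0,1)$ there is a constant $C$ such that the following holds. Let $\mu,v\ge0$ with $\mu+v\le\theta$, and let $u$ have independent $\pm1$ entries of mean $\mu$. If $\|w'\|_1=1$ and $\|w'\|_0\le T$, then*
$$\Pr[\langle w',u\rangle\le\mu-v]\ge\exp\Big(-\frac{Tv^2}{2(1-\mu^2)}-C\big(1+v\sqrt T+Tv^3\big)\Big).$$

To handle all $w'$ at once, we use the $\varepsilon$-net theorem in the following form (Blumer et al., 1989). Suppose a family of sets induces at most $\Pi$ subsets on any $2n$ points, and let $n\ge8/\pi$. Then $n$ independent random points hit every member of probability greater than $\pi$, except with probability $2\Pi\,2^{-\pi n/2}$.

*Proof of Theorem 3.1.* Let $C$ be the constant of Lemma 3.2 for $\theta=(1+\rho)/2$. Put $K=3C+2$, and let $L_0$ be large in terms of $K$ and $\rho$.

If $L<L_0$ or $L>T/L_0$, then $\sqrt{2L/T}=O_\rho(\eta)$. Since gaps are nonnegative, the all-ones matrix works in these cases. Assume from now on that $L_0\le L\le T/L_0$, and set
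$$m=\lceil TL\rceil,\quad\mu=\rho+\frac2{\sqrt T},\quad\Gamma=1+\frac L{\sqrt T},\quad x=\sqrt{2L}-K\Gamma,\quad v=x\sqrt{\frac{1-\mu^2}T}.$$
For large $L_0$ we have $\sqrt L\le x\le\sqrt{2L}$ and $\mu+v\le\theta$. Consequently
$$\frac{x^2}2=L-K\Gamma\,\frac{\sqrt{2L}+x}2\le L-K\Gamma\sqrt L,\qquad1+v\sqrt T+Tv^3\le3\Gamma\sqrt L .$$
Let $u\in\{-1,+1\}^m$ be as in Lemma 3.2. For each $w'$ as in the theorem, the halfspace $H_{w'}=\{u:\langle w',u\rangle\le\mu-v\}$ has probability at least $e^{-L+2\sqrt L}$.

By Hoeffding's inequality, the entries of $u$ have average below $\rho$ with probability at most $e^{-2m/T}\le e^{-2L}$. Condition $u$ on having average at least $\rho$. Every $H_{w'}$ then has probability at least
$$e^{-L+2\sqrt L}-e^{-2L}>\pi:=e^{-L+\sqrt L}.$$
Draw the $n$ rows of $U$ independently from this conditional distribution. The uniform vote shows that $\rho^*\ge\rho$.

Halfspaces depending on $T$ fixed coordinates have VC dimension $T+1$. By Sauer's lemma,
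$$\Pi\le\binom mT\Big(\frac{2en}{T+1}\Big)^{T+1}=e^{O(TL)},$$
whereas $\pi n=Te^{\sqrt L}$. For large $L_0$, the $\varepsilon$-net theorem gives a matrix with a row in every $H_{w'}$. For this matrix, every $w'$ has gap at least
$$\rho-(\mu-v)=v-\frac2{\sqrt T}=\sqrt{2(1-\rho^2)L/T}-O_\rho(\eta).\qquad\square$$

### 3.1 The Change of Measure

*Proof of Lemma 3.2.* All constants here depend only on $\theta$. Let $P$ be the law of $u$. Let $P'$ be the product law in which $u_j$ has mean $\mu-v\operatorname{sign}(w'_j)$, with $\operatorname{sign}(0)=0$. All these means lie in $[-\theta,\theta]$. Write $\mathbb E'$ for expectation under $P'$. Since $\mu\ge0$,
$$\mathbb E'\langle w',u\rangle=\mu\sum_jw'_j-v\le\mu-v.$$

Let $W=\langle w',u\rangle-\mathbb E'\langle w',u\rangle$. The entries of $u$ are independent and bounded, and have variance at least $1-\theta^2$. Hence $\mathbb E'W^4=O((\mathbb E'W^2)^2)$. Hölder's inequality and Cauchy–Schwarz give
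$$\frac{(\mathbb E'W^2)^3}{\mathbb E'W^4}\le(\mathbb E'|W|)^2=4\big(\mathbb E'(-W)_+\big)^2\le4\,\mathbb E'W^2\cdot P'[W\le0].$$
Thus $P'[W\le0]\ge q$ for a constant $q>0$.

The log-likelihood ratio $\Lambda=\ln(P'(u)/P(u))$ is a sum of at most $T$ independent terms of absolute value $O(v)$. Under $P'$, the mean of each term is the relative entropy between signs of means $\mu\pm v$ and $\mu$. By Taylor's theorem this is $v^2/(2(1-\mu^2))+O(v^3)$. By Chebyshev's inequality, with $P'$-probability at least $1-q/2$,
$$\Lambda\le\Lambda_0:=\frac{Tv^2}{2(1-\mu^2)}+O(Tv^3+v\sqrt T).$$
Therefore
$$P[\langle w',u\rangle\le\mu-v]\ge e^{-\Lambda_0}P'[W\le0,\ \Lambda\le\Lambda_0]\ge\frac q2e^{-\Lambda_0}.\qquad\square$$

## 4 Simple Base Classes

One might expect selection to matter more when $U$ has structure. For a fixed matrix $U$, define the best pruning guarantee with $k$ hypotheses as
$$s_k=\max_{w\in\Delta_m}\min\big\{\|Uw-Uw'\|_\infty:\ w'\in\Delta_m,\ \|w'\|_0\le k,\ \operatorname{supp}w'\subseteq\operatorname{supp}w\big\}.$$

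**Theorem 4.1.** *For every $U$, every $w\in\Delta_m$ and every $T\ge1$, the output of SampleRefit satisfies*
$$\mathbb E\|Uw-Uw'\|_\infty=O\Big(\frac1T\sum_{k=1}^Ts_k\ln^2\frac{eT}k\Big).$$
*In particular, if $s_k\le Ak^{-\beta}$ for all $k\le T$, where $0<\beta<1$, then the expected error is $O_\beta(AT^{-\beta})$.*

Up to logarithmic factors, this is the fat-shattering bound of Bullins et al. (2026) in different terms. What we add is that the logarithms depend only on $T/k$, so they vanish for polynomial rates.

For example, suppose $U$ has $\pm1$ entries and any $l$ columns contain $O(l^d)$ distinct rows, for a fixed $d\ge2$. This holds when the base hypotheses are halfspaces in $\mathbb R^d$. The $\varepsilon$-approximations of Matoušek (1995) give $s_k=O(k^{-1/2-1/(2d)})$. SampleRefit then has expected error $O(T^{-1/2-1/(2d)})$, independently of $n$.

As Bullins et al. observe, a random sample cannot in general beat $1/T$. Indeed, for $U=(1,-1)$ and $w=(1/T,1-1/T)$ the first column is missed with constant probability, although $s_2=0$.

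The proof uses *partial labelings*, which take values in $\{0,1,*\}$. A class of them shatters a set if it realizes every $0/1$ pattern on that set. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran (2021). We include the argument to track the dependence on $N/d$.

**Lemma 4.2.** *Suppose a class of partial labelings of $N$ points shatters no set of more than $d$ points, where $1\le d\le N$. Then there is a family of $\exp(O(d\ln^2(eN/d)))$ total labelings that contains an extension of every member of the class.*

*Proof.* Let $\operatorname{sh}(\mathcal C)$ count the sets shattered by a class $\mathcal C$. Let $\mathcal C_0$ and $\mathcal C_1$ be the subclasses with labels $0$ and $1$ at a point $x$. A set shattered by either one omits $x$, and a set shattered by both remains shattered by $\mathcal C$ after adding $x$. Hence $\operatorname{sh}(\mathcal C_0)+\operatorname{sh}(\mathcal C_1)\le\operatorname{sh}(\mathcal C)$.

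To extend a member $g$, scan the points while maintaining a class $\mathcal C$ that contains $g$, initially the whole class. At $x$, let $b$ maximize $\operatorname{sh}(\mathcal C_b)$, with ties going to $0$. If $g(x)=1-b$, write $1-b$ and replace $\mathcal C$ by $\mathcal C_{1-b}$. Otherwise write $b$.

The count $\operatorname{sh}(\mathcal C)$ starts at no more than $(eN/d)^d$, stays at least $1$, and at least halves with each replacement. So there are at most $q=\lfloor d\log_2(eN/d)\rfloor$ replacements, and their positions determine the extension. Since $q\ge d$, there are at most $(eN/d)^q$ choices for these positions. $\square$

*Proof of Theorem 4.1.* Let $u^1,\dots,u^T$ be the sampled columns, and let $u$ be a fresh column drawn from $w$. Fix $\gamma>0$. A pair $(p,a)$ with $\|p\|_1\le1$ and $a\in\mathbb R$ labels a column $u$ by $0$ if $\langle p,u\rangle\ge a$, by $1$ if $\langle p,u\rangle\le a-\gamma$, and by $*$ otherwise. Let $R_\gamma$ be the largest probability of label $1$ among pairs that label the whole sample $0$.

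By the minimax theorem, the error of SampleRefit equals $\max_{\|p\|_1\le1}\min_t\langle p,u^t-Uw\rangle$. Taking the maximizing $p$ and $a=\min_t\langle p,u^t\rangle$, we get
$$\|Uw-Uw'\|_\infty=\mathbb E_u[a-\langle p,u\rangle]\le\int_0^\infty R_\gamma\,d\gamma.\tag{10}$$

We claim that if $2l$ columns are shattered, then $s_l\ge\gamma/2$. Let $z$ be the uniform distribution on these columns minus any distribution supported on at most $l$ of them. The entries of $z$ sum to zero, and the positive ones sum to at least $1/2$. Choose $(p,a)$ with label $0$ where $z$ is positive and label $1$ on the other shattered columns. Then $\|Uz\|_\infty\ge\langle p,Uz\rangle\ge\gamma/2$, proving the claim.

Let $k=k(\gamma)$ be the number of $l\le T$ with $s_l\ge\gamma/2$. We show that
$$\mathbb ER_\gamma=O\Big(\frac1T\sum_{l=1}^{k}\ln^2\frac{eT}l\Big).\tag{11}$$
If $k=0$, then any two columns are at distance at most $2s_1<\gamma$, so $R_\gamma=0$. If $k\ge T/3$, then (11) follows from $R_\gamma\le1$.

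Otherwise $s_{k+1}<\gamma/2$, so no set of more than $3k$ columns is shattered. Let $\pi\ge8/T$ and draw a second sample of size $T$. If $R_\gamma>\pi$, then by Chebyshev's inequality, with probability at least $1/2$ some partial labeling is $0$ on the first sample and has at least $\pi T/2$ ones on the second.

Apply Lemma 4.2 to the $2T$ sampled positions. Then swap the $t$-th elements of the two samples with probability $1/2$, independently for each $t$. This preserves the joint distribution. A fixed total labeling has the above pattern after the swaps with probability at most $2^{-\pi T/2}$. Hence
$$\Pr[R_\gamma>\pi]\le2\exp\big(O(k\ln^2(eT/k))\big)\,2^{-\pi T/2}.$$
Integrating over $\pi$ gives $\mathbb ER_\gamma=O(k\ln^2(eT/k)/T)$, which implies (11).

Since $s_l$ is nonincreasing, $l\le k(\gamma)$ holds exactly when $\gamma\le2s_l$. Inserting (11) into (10) proves the first statement. The second follows because $\int_0^1x^{-\beta}\ln^2(e/x)\,dx$ is finite for $\beta<1$. $\square$

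## 5 Conclusion

The advantage of SparsiBoost over importance sampling can be obtained from the weights alone. A random subset of the hypotheses, refitted by one linear program, attains the optimal trade-off between gap and size, including its leading constant. It also attains every pruning rate $T^{-\beta}$ with $\beta<1$ that a base class allows.

We have not determined the lower-order term in (1). A related open question is whether the loss $\varepsilon$ in Theorem 2.2 can be removed, so that $\sum_ie^{-\lambda_i^2/2}\le cT$ suffices.

## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36.
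- Bullins, B., Guzmán, C., Martínez-Rubio, D., and Molina, M. (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
- Carl, B. (1985). Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35.
- Grigoriadis, M. and Khachiyan, L. (1995). A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 18.
- Grønlund, A., Larsen, K. G., and Mathiasen, A. (2019). Optimal minimal margin maximization with boosting. arXiv:1901.10789.
- Grove, A. and Schuurmans, D. (1998). Boosting in the limit: Maximizing the margin of learned ensembles. *AAAI*.
- Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
- Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 185.
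- Jones, C. and McPartlon, M. (2020). Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere. *SODA*. arXiv:1907.05515.
- Klein, P. and Young, N. (1999). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *IPCO*.
- Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44.
- Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13.
- Rahimi, A. and Recht, B. (2008). Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. *NIPS*.
- Reis, V. and Rothvoss, T. (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.
- Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26.
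- Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289.
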